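\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bD}{\mathbf D}
\newcommand{\cZ}{\mathcal Z}

\title{An Almost-Linear Time Algorithm for Euclidean Convex Clustering with $\epsilon^{-1/2}$ Dependence on the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering has a unique solution, but finding it amounts to solving a flow problem with one commodity per feature. The best almost-linear time methods for multicommodity flow pay a factor $1/\epsilon$ for relative accuracy $\epsilon$. In this paper, we show that convex clustering needs only $1/\sqrt\epsilon$. For $n$ points with $p$ features and any weighted graph with $m$ edges, our deterministic algorithm uses $(p(m+n))^{1+o(1)}\epsilon^{-1/2}$ real arithmetic operations, provided that the data, the weights and $1/\epsilon$ are polynomially bounded. Up to an inverse polynomial error, it returns the exact solution for weights within a factor $1+\epsilon$ of the given ones. The result covers feature selection and every fixed $\ell_q$ fusion norm with $1<q<\infty$. We also prove that the exponent $1/2$ is conditionally optimal for this guarantee. A smaller exponent, even for two features and unit weights, would improve the $1/\epsilon$ bound for deciding general box-constrained linear inequalities.
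\end{abstract}

\section{Introduction}
A clustering method can be trusted on a large dataset only if its answer can be computed to a known accuracy. Convex clustering \cite{hocking,lindsten,chi} gives each observation its own center and penalizes the distances between centers along the edges of a graph. Its sparse version \cite{wang} discards uninformative features at the same time. Both objectives are strongly convex, so local minima cause no difficulty. What remains to be understood is how the cost of finding the minimum grows with the size of the data and with the accuracy required.

Many algorithms have been proposed, including splitting methods \cite{chi,wang} and a semismooth Newton method \cite{sun}. Zhou, Du and Cai \cite{zhou} applied Nesterov's smoothing \cite{nesterov} and obtained an algorithm, Sproga, with error $O(1/t)$ after $t$ iterations. Accelerated dual ascent \cite{chi} has dual error $O(1/t^2)$. The constants in these rates depend on the weights and on the norm of a solution, and can contribute a power of the number of points to the iteration count. A bound free of such constants was given by Chin, M\k{a}dry, Miller and Peng \cite{chin}. For $p$ features and a connected graph with $m$ edges, their grouped least squares method reaches relative error $\epsilon$ in time $\tilde O(pm^{4/3}\epsilon^{-8/3})$.

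The dual of convex clustering is a multicommodity flow problem in which a norm of the flow vector is bounded on each edge. For $\ell_1$ capacities, almost-linear time was first achieved with a factor $\epsilon^{-2}$ \cite{klos}. Sherman \cite{sherman} reduced this to $\epsilon^{-1}$. Chen, Graur and Sidford \cite{cgs}, building on the mixed-norm flows of Chen and Ye \cite{chenye}, obtained $\epsilon^{-1}$ with convex costs and directed edges, and asked for the optimal dependence on $\epsilon$ with a constant number of commodities. For the Euclidean capacities that arise in clustering, we know of no earlier almost-linear time bound with an exponent below $1$, even for two features.

In this paper, we obtain the exponent $1/2$ for every fixed $\ell_q$ fusion norm with $1<q<\infty$, on arbitrary graphs with polynomially bounded inputs (Theorem~\ref{thm:main}). We smooth the dual problem, and we solve it by moving flow around one cycle at a time with the data structure of \cite{cklmp}. The main point is that the error caused by the coupling of features on an edge can be charged to the growth of a proximal weight on that edge, so that it sums to a logarithm. The same running time suffices to approximate the tuning parameter at which all points merge (Corollary~\ref{cor:max}). Finally, a reduction shows that a smaller exponent would improve Sherman's bound for general linear inequalities (Theorem~\ref{thm:hard}).

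\section{Methods}
\subsection{Convex Clustering Formulation}
Let $\bX=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$, and let $\mathcal E$ be a set of $m$ pairs with weights $\omega_{ij}>0$. Sparse convex clustering computes centers $\bU=[\mathbf u_1,\dots,\mathbf u_n]$ from
\begin{equation}\label{eq:cc}
\min_{\bU}\ \frac12\norm{\bU-\bX}_F^2+\lambda\sum_{(i,j)\in\mathcal E}\omega_{ij}\norm{\mathbf u_i-\mathbf u_j}_q+\gamma\sum_{k=1}^p\nu_k\norm{\bU_{k,\cdot}}_2 .
\end{equation}
The ordinary model has $\gamma=0$.

It is convenient to treat the two penalties alike. Let $V$ be a set of nodes, and let $0\notin V$ be a ground node. A \emph{block} $g$ is a list of $n_g$ arcs on $V\cup\{0\}$, with a weight $w_g\ge0$ and an exponent $q_g$. Different blocks use different, possibly parallel, arcs. For $v\in\mathbb R^V$, put $v_0=0$ and $\bD_gv=(v_{\mathrm{head}(e)}-v_{\mathrm{tail}(e)})_{e\in g}$. We consider
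\begin{equation}\label{eq:gtv}
v(w)=\arg\min_v f_w(v),\qquad f_w(v)=\frac12\norm{v-b}_2^2+\sum_gw_g\norm{\bD_gv}_{q_g},
\end{equation}
whose size is $N=|V|+\sum_gn_g$. To recover \eqref{eq:cc}, take one node for each entry of $\bU$, a block of $p$ arcs for each edge, and a block of $n$ arcs from the ground for each feature. Then $N\le p(m+2n)$. Convex biclustering \cite{bicluster} and discrete isotropic total variation denoising \cite{rof} also have the form \eqref{eq:gtv}.

We fix a constant $C\ge1$ and a finite set of exponents in $(1,\infty)$ containing all $q_g$, and assume
\begin{equation}\label{eq:assume}
|b_i|\le N^C,\qquad w_g\le N^C,\qquad N^{-C}\le\epsilon\le1 .
\end{equation}
The symbols $O$, $o$, $\lesssim$ and $\asymp$ may depend on these fixed quantities only, and \emph{polynomially bounded} means at most $N^{O(1)}$ in absolute value. By adding isolated nodes, we may assume that $N$ is sufficiently large. Time is counted in operations on real numbers, including rounding, exponentials and logarithms.

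\subsection{Smoothing Proximal Multiplier Algorithm}
Let $\zeta=N^{-C'}$ for a sufficiently large constant $C'$. We divide $b$ and $w$ by $\max\{1,\norm b_2\}$ and discard the blocks with $w_g<\zeta$. For each $i\in V$ we add a \emph{return arc} from $i$ to the ground. A dual vector $z$ has a part $z_g$ on each block and a part $z_V$ on the return arcs. It ranges over
\[
\cZ=\Bigl\{z:\ z_V=\sum_gw_g\bD_g^Tz_g\Bigr\}.
\]
If we put $w_e=w_g$ for $e\in g$ and $w_e=1$ on return arcs, then $z\in\cZ$ says that $(w_ez_e)_e$ is a circulation.

Within a block, let $s=q_g/(q_g-1)$ and
\[
h(x)=|x|^s/s,\qquad R(x,x')=h(x)-h(x')-h'(x')(x-x').
\]
On vectors, $h$ and $R$ are summed over the entries and $h'$ acts entrywise. The dual of \eqref{eq:gtv} minimizes $\Psi(z)=\frac12\norm{z_V-b}_2^2$ over $\cZ$ subject to $\chi_g(z):=h(z_g)-1/s\le0$ for all $g$. We replace these constraints by a smooth penalty:
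\begin{equation}\label{eq:G}
\min_{z\in\cZ}\ G(z)=\Psi(z)+\sum_g\phi(\chi_g(z)),\qquad \phi(y)=\zeta e^{y/\mu},\qquad\mu=\frac{\epsilon}{\log^6N}.
\end{equation}
Let $z^*$ be a minimizer. The remaining parameters are
\[
\tau=\sqrt\mu,\quad\eta=\log^{-2}N,\quad\delta=\eta\tau,\quad\Gamma=\tau/N,\quad A_t=(1-\tau)^{-t},\quad a_t=A_t-A_{t-1}=\tau A_t .
\]
For large $N$, both $\eta$ and $\tau/\eta$ are at most $1/12$.

Each block keeps a proximal center $c_g^t$, a proximal weight $K_g^t$ and a level $y_g^t$. The level is never allowed below the number $\underline y_g^t$ defined by $\eta A_{t+1}\phi(\underline y_g^t)=n_g\Gamma$. Define
\[
\theta(\xi)=\begin{cases}e^\xi,&\xi\ge0,\\ 1/(1-\xi),&\xi<0,\end{cases}
\qquad\Theta(\xi)=\int_0^\xi\theta,\qquad W_g^t=\eta A_t\phi(y_g^{t-1})\ge n_g\Gamma .
\]
Round $t$ approximately minimizes the convex function
\begin{equation}\label{eq:J}
J_t(z)=a_t\Psi(z)+\sum_g\Bigl[K_g^{t-1}R(z_g,c_g^{t-1})+W_g^t\,\Theta\Bigl(\frac{\chi_g(z)-y_g^{t-1}}\delta\Bigr)\Bigr]
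\end{equation}
over $\cZ$. This is done by a procedure that we call \emph{cycle descent}, described in Appendix~\ref{app:cycle}. It starts at $z^{t-1}$ and returns a point $z^t\in\cZ$ and a residual $r^t$ with
\begin{equation}\label{eq:opt}
\nabla J_t(z^t)-r^t\perp\cZ .
\end{equation}
The complete method is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Smoothing proximal multiplier algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE $z^0=\bar z^0=0$, \ $c_g^0=0$, \ $K_g^0=n_g/N$, \ $y_g^0=\underline y_g^0$, \ $T=\lceil\tau^{-1}\log(N/\zeta)\rceil$
\FOR{$t=1$ \TO $T$}
\STATE obtain $(z^t,r^t)$ by cycle descent on $J_t$, starting at $z^{t-1}$
\FOR{each block $g$}
\STATE $\xi_g^t=(\chi_g(z^t)-y_g^{t-1})/\delta$, \ $\hat\xi_g^t=\max\{\xi_g^t,-2\}$, \ $\rho_g^t=W_g^t\theta(\xi_g^t)/\delta$
\STATE $K_g^t=K_g^{t-1}+\rho_g^t$
\STATE define $c_g^t$ by $h'(c_g^t)=h'(z_g^t)-r_g^t/K_g^t$
\STATE $y_g^t=\max\{y_g^{t-1}+\eta\mu\hat\xi_g^t,\ \underline y_g^t\}$
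\ENDFOR
\STATE $\bar z^t=(1-\tau)\bar z^{t-1}+\tau z^t$
\ENDFOR
\RETURN $\hat v=b-\bar z_V^T$, with the initial scaling undone
\end{algorithmic}
\end{algorithm}

Several ingredients are classical. The outer loop is a proximal method of multipliers \cite{rockafellar}, and $\Theta$ joins the exponential penalty \cite{tseng} to the modified barrier \cite{polyak}. Line 7 is the correction of Solodov and Svaiter \cite{solodov}, and the averaging follows accelerated schemes such as \cite{auslender}. Accumulating observed curvature, as on line 6, is familiar from online learning \cite{bartlett}. Strongly convex constraints are known to permit $\epsilon^{-1/2}$ rates with instance-dependent constants \cite{lindeng}. Descent along minimum-ratio cycles was introduced for fast flow algorithms in \cite{cklpps}. Our contribution is the amortized analysis below, which makes the total cost of the inner problems independent of the conditioning of the instance.

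\subsection{Convergence rate and time complexity}
\begin{theorem}\label{thm:main}
Suppose that the exponents $q_g$ belong to a fixed finite subset of $(1,\infty)$ and that \eqref{eq:assume} holds. Algorithm~\ref{alg} is deterministic and uses $N^{1+o(1)}\epsilon^{-1/2}$ operations. There are weights $w'$ with $w_g\le w_g'\le(1+\epsilon)w_g$ for all $g$ such that
\begin{equation}\label{eq:back}
\norm{\hat v-v(w')}_2\le N^{-C}.
\end{equation}
Moreover, $f_w(\hat v)\le(1+\epsilon)\min f_w+N^{-C}$. For problem \eqref{eq:cc}, the operation count is $(p(m+n))^{1+o(1)}\epsilon^{-1/2}$.
\end{theorem}

The bound \eqref{eq:back} controls every center individually. Suppose that all weights between $w$ and $(1+\epsilon)w$ fuse the same edges and remove the same features, and that the other edge differences and feature rows have norms at least an inverse polynomial. Then thresholding the output, for a large enough $C$, recovers these edges and features exactly.

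The proof rests on three lemmas. The error and the dissipation of round $t$ are
\[
E_t=\frac{\norm{r_V^t}_2^2}{2a_t}+\sum_gK_g^tR(z_g^t,c_g^t),\qquad
S_t=\sum_g\bigl[K_g^{t-1}R(z_g^t,c_g^{t-1})+W_g^tH(\xi_g^t)\bigr],
\]
where $H(\xi)=\max\{\theta(\xi),1\}\min\{\hat\xi^2,|\hat\xi|\}$ and $\hat\xi=\max\{\xi,-2\}$. We call round $t$ \emph{regular} if the following conditions hold:
\begin{itemize}
\item $K_g^{t-1}$, $W_g^t$ and $c_g^{t-1}$ are polynomially bounded, and $|y_g^{t-1}|\le1$;
\item every $z\in\cZ$ with $J_t(z)\le J_t(z^{t-1})$ has $\chi_g(z)\le1$ and $(\chi_g(z)-y_g^{t-1})/\delta\le O(\log N)$ for all $g$.
\end{itemize}
We will show that every round is regular, with constants independent of $t$.

\begin{lemma}\label{lem:cycle}
In a regular round, cycle descent achieves \eqref{eq:opt}, $J_t(z^t)\le J_t(z^{t-1})$, and
\begin{equation}\label{eq:err}
E_t\lesssim\Gamma N+\frac\Gamma\delta\sum_gn_g\frac{\rho_g^t}{K_g^t}.
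\end{equation}
It uses $N^{o(1)}\bigl(N+(J_t(z^{t-1})-J_t(z^t))/\Gamma\bigr)$ operations.
\end{lemma}

\begin{lemma}\label{lem:pot}
Define
\[
P_t=\Psi(0)+\sum_{j=1}^ta_j\Psi(z^j)+\sum_g\bigl[A_t\phi(y_g^t)+K_g^tR(z_g^*,c_g^t)\bigr]-A_tG(z^*).
\]
Then $P_t\ge A_t(G(\bar z^t)-G(z^*))\ge0$ and $P_t+S_t/8\le P_{t-1}+E_t+N\Gamma/\eta$.
\end{lemma}

\begin{lemma}\label{lem:warm}
If $\xi_g^t\le1/\eta$ for all $g$, then $J_{t+1}(z^t)-\min_{\cZ}J_{t+1}\lesssim S_t+E_t$.
\end{lemma}

The second term of \eqref{eq:err} is the price of coupling the features. In a single round it can be $1/\delta$ times the first term. However, $\rho_g^t$ is exactly the increment of $K_g^t$, so
\begin{equation}\label{eq:tele}
\sum_{j=1}^t\frac{\rho_g^j}{K_g^j}\le\log\frac{K_g^t}{K_g^0}.
\end{equation}
Thus the factor $1/\delta$ is paid only logarithmically often. It is added to the number of rounds rather than multiplied by it, and both are about $\epsilon^{-1/2}$. The lemmas are proved in Appendices~\ref{app:cycle} and~\ref{app:outer}, and the theorem in Appendix~\ref{app:main}.

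\subsection{Parameter selection}
Take $\gamma=0$ and a connected graph. A search over $\lambda$ starts from $\lambda_{\max}$, the smallest value at which all centers coincide. Zhou, Du and Cai \cite{zhou} estimate it by $\max_{(i,j)\in\mathcal E}\norm{\mathbf x_i-\mathbf x_j}_2/(2\omega_{ij})$. This is exact for two points, but it can be far too small. On a path with unit weights, $x_i=i$ and $n$ even, it gives $1/2$, whereas $\lambda_{\max}=n^2/8$.

Center the data, orient the edges, and let $s=q/(q-1)$. The optimality condition of \eqref{eq:cc} at $\bU=0$ gives the standard formula
\begin{equation}\label{eq:flow}
\lambda_{\max}=\min\Bigl\{\max_{l\in\mathcal E}\frac{\norm{F_l}_s}{\omega_l}:\ F_l\in\mathbb R^p,\ \text{the net outflow of $F$ at each $i$ is }\mathbf x_i\Bigr\}.
\end{equation}
This is the minimum congestion of a $p$-commodity flow with $\ell_s$ capacities.

\begin{corollary}\label{cor:max}
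Fix $q\in(1,\infty)$. For a connected graph with weights in $[N^{-C},N^C]$ and for $N^{-C}\le\epsilon\le1$, the value \eqref{eq:flow} can be approximated within a factor $1+\epsilon$ in $(pm)^{1+o(1)}\epsilon^{-1/2}$ operations.
\end{corollary}

The proof, in Appendix~\ref{app:max}, uses only the guarantee \eqref{eq:back}.

\section{Conditional Optimality}
Consider a matrix $\mathbf A$ with $L\ge2$ nonzero entries, no zero rows or columns, and rows of $\ell_1$ norm at most $1$. Let $\mathbf b$ have entries in $[-1,1]$, and let $0<\alpha\le1$. The \emph{box feasibility problem} asks us to distinguish two cases:
\begin{enumerate}
\item[(a)] some $x$ with $\norm x_\infty\le1$ satisfies $\mathbf Ax\le\mathbf b$;
\item[(b)] every $x$ with $\norm x_\infty\le1$ violates some inequality by more than $\alpha$.
\end{enumerate}
This is the decision form of a box-simplex game, and it includes box-constrained $\ell_\infty$ regression. It can be solved in time $\tilde O(L/\alpha)$ \cite{sherman,jt}. To our knowledge, no algorithm that is almost linear in $L$ has a smaller power of $1/\alpha$.

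\begin{theorem}\label{thm:hard}
Fix $q\in(1,\infty)$. From a box feasibility problem one can construct, in $O(L)$ operations, points in $\mathbb R^2$, a connected graph on them with $O(L)$ edges of weight one, and numbers $\lambda_0$ and $\epsilon\asymp\alpha^2/\log^2L$, such that
\[
\lambda_{\max}\le\lambda_0\ \text{ in case (a)},\qquad\lambda_{\max}>(1+\epsilon)\lambda_0\ \text{ in case (b)}.
\]
Consequently, suppose that for some $c\ge0$ and every fixed $C$, the guarantee \eqref{eq:back} or that of Corollary~\ref{cor:max} can be achieved in $N^{1+o(1)}\epsilon^{-c}$ operations when $p=2$, $\gamma=0$ and all $\omega_{ij}=1$. Then box feasibility with $\alpha\ge L^{-O(1)}$ can be decided in $L^{1+o(1)}\alpha^{-2c}$ operations.
\end{theorem}

The theorem is proved in Appendix~\ref{app:hard}. It concerns accuracy in the weights or in $\lambda$. It makes no claim about the weaker task of approximating the objective value, and its graph need not be a nearest-neighbor graph.

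\section{Conclusion}
For fixed $1<q<\infty$ and polynomially bounded inputs, convex clustering can be solved up to a relative change $\epsilon$ in its weights in almost-linear time multiplied by $\epsilon^{-1/2}$. This exponent cannot be lowered without a faster method for general linear inequalities. The two endpoint norms are not covered. When $q=1$ and $\gamma=0$, the problem separates into scalar convex flows, to which \cite{cklpps} applies. When $q=\infty$, the capacities are polyhedral, and we do not resolve the question of \cite{cgs} for that case. Our results are theoretical: the $N^{o(1)}$ factor inherited from \cite{cklmp} is large, and the algorithm stores a flow for every edge and feature, which Sproga avoids.

\appendix
\section{Cycle descent and proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
\paragraph{Power functions.}
Put $\Lambda_x(\sigma)=\sigma(|x|+\sigma)^{s-2}$ for $\sigma>0$, and $\Lambda_x(0)=0$. Integrating $h''=(s-1)|\cdot|^{s-2}$ gives the standard estimates (see, e.g., \cite{diening})
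\begin{equation}\label{eq:power}
|h'(x)-h'(x')|\asymp\Lambda_x(\sigma),\qquad R(x,x')\asymp R(x',x)\asymp\sigma\Lambda_x(\sigma),\qquad\sigma=|x-x'|.
\end{equation}
The derivative of $\log\Lambda_x$ with respect to $\log\sigma$ lies between $1$ and $s-1$. Hence there is a constant $k\ge1$, common to all blocks, with
\begin{equation}\label{eq:growth}
\Lambda_x(u\sigma)\ge u^{1/k}\Lambda_x(\sigma)\qquad(u\ge1).
\end{equation}
It follows that
\begin{equation}\label{eq:young}
3|h'(x)-h'(x')|\,|x''-x|\le\tfrac12R(x'',x)+O(R(x,x')).
\end{equation}
Indeed, the first term suffices if $|x''-x|$ exceeds a large constant times $|x'-x|$, and the second suffices otherwise.

\paragraph{Graph algorithms.}
We use two published results. Suppose each arc has a positive length and a slope. A closed walk may traverse arcs in either direction. Its \emph{ratio} is the sum of its slopes, signed by direction, divided by the sum of its lengths. The minimum ratio of a cycle is at most zero.

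\begin{fact}[Dynamic minimum-ratio cycle {\cite[Section 3]{cklmp}}]\label{fact:cycle}
Consider a graph with at most $N$ arcs whose slopes, lengths and inverse lengths are polynomially bounded. For some $M=N^{o(1)}$, a deterministic data structure can be initialized in time $NM$ and can change the length and slope of any arc in amortized time $M$. It explicitly maintains a forest on copies of the nodes. Each forest edge is a copy of an arc or joins two copies of one node, and each arc has at most $M$ copies. After each update, it supplies a closed walk, described by at most $M$ forest paths and arcs, whose ratio is at most $1/M$ times the minimum ratio.
\end{fact}

Rebuilding after every $N$ updates permits arbitrarily long update sequences.

\begin{fact}[\cite{brand}]\label{fact:sp}
Minimum-cost flow with polynomially bounded integer data can be solved deterministically in $N^{1+o(1)}$ time. In particular, this holds for single-source shortest paths with such costs and no negative cycle.
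\end{fact}

\paragraph{The procedure.}
We omit the round index and, within a block, the index $g$. Thus $K,c,y,W$ are the parameters in \eqref{eq:J}. Define
\[
\rho(z)=\frac W\delta\theta\Bigl(\frac{\chi(z)-y}\delta\Bigr),\qquad d(z)=\delta+(y-\chi(z))_+ .
\]
Then $\partial_eJ=K(h'(z_e)-h'(c_e))+\rho h'(z_e)$ on the block, and
\begin{equation}\label{eq:width}
\frac{\mathrm d\log\rho}{\mathrm d\chi}=\frac1d,\qquad\rho d\ge W\ge n_g\Gamma,\qquad\delta\le d\le3 .
\end{equation}
Let $\Gamma_0=\Gamma/(16M^{k+2})$. To \emph{refresh} a block, record the current values $\tilde\rho,\tilde d$ of $\rho,d$, set
\[
\beta=\sqrt{n_g\Gamma_0\tilde d/\tilde\rho}\ \le\ \tilde d/4,
\]
and read all its arcs. To \emph{read} an arc, record its current value $\tilde z_e$, and let $\sigma_e$ be the largest integer power of two satisfying
\begin{equation}\label{eq:radius}
(K+\tilde\rho)\,\sigma_e\Lambda_{\tilde z_e}(\sigma_e)\le\Gamma_0,\qquad
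\sigma_e(|\tilde z_e|+\sigma_e)^{s-1}\le\beta/n_g .
\end{equation}
Then set $\ell_e=\Gamma_0/\sigma_e$ and $j_e=K(h'(\tilde z_e)-h'(c_e))+\tilde\rho h'(\tilde z_e)$. For the return arc $e$ of node $i$, use instead $\sigma_e=\sqrt{\Gamma_0/a}$, $\ell_e=\Gamma_0/\sigma_e$ and $j_e=a(\tilde z_e-b_i)$. In both cases, pass the length $\ell_e/w_e$ and the slope $j_e/w_e$ to the data structure.

Initially we refresh all blocks and read all return arcs. Let $C_0$ be the constant in \eqref{eq:grad} below. While the supplied walk has ratio at most $-(C_0+1)$, perform the following step.
\begin{enumerate}
\item Push flow around the walk, in an amount whose product with the length of the walk is $\Gamma_0/2$.
\item \emph{Report} a set of arcs containing every $e$ with $|z_e-\tilde z_e|>\sigma_e/2$, and read the reported arcs.
\item Refresh every block that has received at least $n_g$ reports since its last refresh.
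\end{enumerate}

Reports are produced as in \cite{cklpps,cklmp}. We give the details because our refreshes also update arcs that were not reported. Each forest copy stores its flow and a counter. The counter holds the length times the total absolute flow pushed through the copy since the arc was last read. Each arc has one further such record, which receives pushes outside the forest and the contents of deleted copies. Thus changes of the forest preserve the total of an arc's counters. After a push, we report every arc having a counter of at least $\Gamma_0/(2M+2)$. Reading an arc resets its counters.

An unreported arc has $\ell_e|z_e-\tilde z_e|\le\Gamma_0/2$, as required. A push adds $\Gamma_0/2$ to the sum of all counters, so there are at most $M+1$ reports per step on average. Dynamic trees \cite{sleator} support the path sums, path additions and threshold searches in $N^{o(1)}$ time per step, read or forest change. Each refresh is charged to $n_g$ reports. A step therefore costs $N^{o(1)}$ amortized time.

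\paragraph{Progress.}
A push changes $z_e$ by at most $\sigma_e/2$, so $|z_e-\tilde z_e|\le\sigma_e$ throughout the push. By \eqref{eq:radius}, $h(z_e)$ stays within $\beta/n_g$ of its value at the last read. During a push, a block has had fewer than $n_g$ reports since its refresh. Hence $\chi$ differs from its value at that refresh by at most $2\beta\le\tilde d/2$. Since $d$ is $1$-Lipschitz in $\chi$, \eqref{eq:width} gives
\[
|\log(\rho/\tilde\rho)|\le4\beta/\tilde d\le1 .
\]
Using \eqref{eq:power} and \eqref{eq:radius}, we obtain
\[
|\partial_eJ-j_e|\le(K+\tilde\rho)|h'(z_e)-h'(\tilde z_e)|+|\rho-\tilde\rho|\,|h'(z_e)|
\lesssim\frac{\Gamma_0}{\sigma_e}+\frac{\tilde\rho\beta}{\tilde d}\cdot\frac\beta{n_g\sigma_e}=2\ell_e .
\]
On a return arc the difference is at most $a\sigma_e=\ell_e$. Thus, for a constant $C_0$ independent of $M$,
\begin{equation}\label{eq:grad}
|\partial_eJ(z)-j_e|\le C_0\ell_e
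\end{equation}
throughout every push and at termination.

Each step consequently decreases $J$ by at least $\Gamma_0/2$, which gives the claimed time for the loop. All iterates lie in the initial sublevel set. By regularity and \eqref{eq:width}, the slopes, lengths and inverse lengths are polynomially bounded, as Fact~\ref{fact:cycle} requires.

\paragraph{The residual.}
At termination every cycle has ratio at least $-M(C_0+1)$. We convert this into node potentials, a duality also used in \cite{liu}. Give the two directions of $e$ the costs $(\pm j_e+M(C_0+1)\ell_e)/w_e$, rounded up to multiples of $\min_e\ell_e/w_e$. There is no negative cycle. Fact~\ref{fact:sp} yields shortest-path distances $\pi$ with
\[
|j_e-w_e(\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)})|\lesssim M\ell_e .
\]
Set $r_e=\partial_eJ(z)-w_e(\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)})$. Then \eqref{eq:opt} holds, and $|r_e|\lesssim M\Gamma_0/\sigma_e$. In particular, a return arc contributes $O(M^2\Gamma_0)=O(\Gamma)$ to $E_t$.

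For a block arc, write $K'=K+\rho\asymp K+\tilde\rho$, let $c'$ be the new center, and put
\[
\sigma=\sigma_e,\qquad\sigma'=|z_e-c_e'|,\qquad Z_e=|z_e|+\sigma\asymp|\tilde z_e|+\sigma,\qquad\Lambda=\Lambda_{z_e}.
\]
By \eqref{eq:power}, its contribution to $E_t$ is of order $K'\sigma'\Lambda(\sigma')$, and
\begin{equation}\label{eq:res}
K'\Lambda(\sigma')\asymp|r_e|\lesssim M\Gamma_0/\sigma .
\end{equation}
If $\sigma'\le\sigma$, the contribution is $O(M\Gamma_0)$. Assume that $\sigma'>\sigma$. By maximality of $\sigma$, one of the inequalities \eqref{eq:radius} is tight up to a constant.

If the first is tight, then $\Lambda(\sigma')\lesssim M\Lambda(\sigma)$. By \eqref{eq:growth}, $\sigma'\lesssim M^k\sigma$, and the contribution is $O(M^{k+1}\Gamma_0)=O(\Gamma)$.

If the second is tight, then \eqref{eq:res} gives
\[
\Lambda(\sigma')\lesssim M\psi Z_e^{s-1},\qquad\text{where }\ \psi=\frac{n_g\Gamma_0}{K'\beta}=\frac{\tilde\rho\beta}{K'\tilde d}\lesssim1 .
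\]
Since $\Lambda(Z_e)\asymp Z_e^{s-1}$, \eqref{eq:growth} shows that $Z_e\le|z_e|+\sigma'\lesssim M^kZ_e$. As $s-2>-1$, this implies $\Lambda(\sigma')\gtrsim M^{-k}\sigma'Z_e^{s-2}$, and so $\sigma'\lesssim M^{k+1}\psi Z_e$. The contribution is therefore at most a constant times
\[
M^{k+2}K'\psi^2Z_e^s=M^{k+2}\frac{n_g\Gamma_0\tilde\rho}{K'\tilde d}Z_e^s\lesssim\frac\Gamma\delta\,n_g\frac\rho{K'}Z_e^s .
\]
Finally, $\chi\le1$ and \eqref{eq:radius} give $\sum_{e\in g}Z_e^s\lesssim\norm{z_g}_s^s+\beta\lesssim1$. Summing over the arcs proves \eqref{eq:err}. \qed

\section{Proofs of Lemmas~\ref{lem:pot} and~\ref{lem:warm}}\label{app:outer}
\paragraph{Proof of Lemma~\ref{lem:pot}.}
Since $\eta\mu=\tau\delta$, line 8 of the algorithm gives $y_g^t\ge(1-\tau)y_g^{t-1}+\tau\chi_g(z^t)$. Also $|y_g^0|=O(\mu\log N)$, so $y_g^0\ge\chi_g(0)=-1/s$. By convexity, $y_g^t\ge\chi_g(\bar z^t)$ for all $t$. Since $A_t\bar z^t=z^0+\sum_{j\le t}a_jz^j$, convexity of $\Psi$ and monotonicity of $\phi$ now prove the lower bound on $P_t$.

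On a block, $r^t=K^t(h'(z^t)-h'(c^t))$. Take the inner product of \eqref{eq:opt} with $z^t-z^*$, and use
\[
\ip{h'(z)-h'(c)}{z-z^*}=R(z^*,z)+R(z,c)-R(z^*,c),\qquad
\ip{h'(z)}{z-z^*}=h(z)-h(z^*)+R(z^*,z).
\]
The terms $R(z_g^*,z_g^t)$ cancel because $K_g^t=K_g^{t-1}+\rho_g^t$. Completing the square on the return arcs gives
\begin{multline}\label{eq:three}
a_t(\Psi(z^t)-\Psi(z^*))+\sum_g\Bigl[\rho_g^t(\chi_g(z^t)-\chi_g(z^*))+K_g^{t-1}R(z_g^t,c_g^{t-1})\\
+K_g^tR(z_g^*,c_g^t)-K_g^{t-1}R(z_g^*,c_g^{t-1})\Bigr]\le E_t .
\end{multline}

Fix a block. Write $y=y_g^{t-1}$, $\chi=\chi_g(z^t)$, $\chi^*=\chi_g(z^*)$ and $\theta=\theta(\xi)$, where $\xi,\rho,W$ belong to round $t$. The choice of parameters gives $\rho=a_t\phi'(y+\mu\log\theta)$ and $a_t\phi(y)=\tau W/\eta$. Convexity of $\phi$ at $y+\mu\log\theta$ yields
\[
\rho(y-\chi^*)\ge a_t\phi(y)(\theta-\theta\log\theta)-a_t\phi(\chi^*).
\]
Adding $\rho(\chi-y)=W\theta\xi$, we find
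\begin{equation}\label{eq:scalar}
\rho(\chi-\chi^*)\ge A_t\phi(y+\eta\mu\hat\xi)-A_{t-1}\phi(y)-a_t\phi(\chi^*)+WQ,
\end{equation}
where
\[
Q=\theta\xi-\frac{e^{\eta\hat\xi}-1}\eta-\frac\tau\eta I,\qquad I=\theta\log\theta-\theta+1 .
\]
We claim that $Q\ge H(\xi)/8$. If $\xi\ge0$, then $(e^{\eta\xi}-1)/\eta\le e^\xi-1$. Hence
\[
Q\ge\frac{11}{12}I=\frac{11}{12}\int_0^\xi xe^x\,\mathrm dx\ge\frac{11}{12}\cdot\frac{\xi e^\xi\min\{\xi,1\}}{4\sqrt e}\ge\frac{H(\xi)}8 .
\]
If $\xi=-x<0$, put $\hat x=\min\{x,2\}$. Then $I\le(1-\theta)^2\le\hat x^2$ and $\hat x-x/(1+x)\ge\hat x^2/4$. Therefore
\[
Q\ge\hat x-\frac x{1+x}-\Bigl(\frac\eta2+\frac\tau\eta\Bigr)\hat x^2\ge\frac{\hat x^2}8\ge\frac{H(\xi)}8 .
\]
Lastly, the definition of $\underline y_g^t$ gives $A_t\phi(y_g^t)\le A_t\phi(y+\eta\mu\hat\xi)+n_g\Gamma/\eta$. Substituting this and \eqref{eq:scalar} in \eqref{eq:three} proves the lemma. \qed

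\paragraph{Proof of Lemma~\ref{lem:warm}.}
Let $\kappa=a_{t+1}/a_t\le2$. For $z\in\cZ$, \eqref{eq:opt} shows that $J_{t+1}(z)-J_{t+1}(z^t)$ equals
\[
J_{t+1}(z)-J_{t+1}(z^t)-\kappa\ip{\nabla J_t(z^t)-r^t}{z-z^t}.
\]
We bound the three parts of this expression from below. The return arcs contribute
\[
\frac{a_{t+1}}2\norm{z_V-z_V^t}_2^2+\kappa\ip{r_V^t}{z_V-z_V^t}\ge-\frac{\kappa\norm{r_V^t}_2^2}{2a_t}.
\]
The proximal terms and the residual of a block contribute
\[
K^tR(z,z^t)+(1+\kappa)K^t\ip{h'(z^t)-h'(c^t)}{z-z^t}-\kappa K^{t-1}\ip{h'(z^t)-h'(c^{t-1})}{z-z^t}.
\]
By \eqref{eq:young} and $K^{t-1}\le K^t$, this is at least $-O\bigl(K^tR(z^t,c^t)+K^{t-1}R(z^t,c^{t-1})\bigr)$.

For the penalty term, put $\xi=\xi_g^t$ and $u=(y_g^t-y_g^{t-1})/\mu$. Since $\underline y_g^t\le\underline y_g^{t-1}\le y_g^{t-1}$, we have $|u|\le\eta|\hat\xi|\le1$. Moreover, $W^{t+1}=\kappa e^uW^t$. Let $\xi_0=\xi-(\tau/\eta)u$ and $\xi'$ be the arguments of $\Theta$ in $J_{t+1}$ at $z^t$ and $z$, respectively. By convexity of $h$, $\ip{h'(z^t)}{z-z^t}\le\delta(\xi'-\xi_0)$. The contribution is thus at least
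\[
W^{t+1}\bigl[\Theta(\xi')-\Theta(\xi_0)-e^{-u}\theta(\xi)(\xi'-\xi_0)\bigr].
\]
The bracket is minimized at the point $\xi_1$ with $\theta(\xi_1)=e^{-u}\theta(\xi)$, where it is at least $-|\theta(\xi_1)-\theta(\xi_0)|\,|\xi_1-\xi_0|$.

The function $\log\theta$ is $1$-Lipschitz, so its values at $\xi_0$ and $\xi_1$ are both within $|u|$ of $\log\theta(\xi)$. The derivative of its inverse is $\max\{1,1/\theta\}$. Hence
\[
|\theta(\xi_1)-\theta(\xi_0)|\,|\xi_1-\xi_0|\lesssim u^2\max\{\theta(\xi),1\}\le H(\xi).
\]
The penalty contributes at least $-O(W^tH(\xi))$. Summing the three parts over all arcs and blocks proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We have $G(z^*)\le G(0)\le2$, and therefore
\begin{equation}\label{eq:chistar}
\chi_g(z^*)\le\mu\log(2/\zeta)\le\epsilon .
\end{equation}
It follows that $R(z_g^*,0)\le2$. Also $\sum_g\phi(y_g^0)\le\tau/\eta$, so $P_0=O(1)$. Note that $A_T\ge N/\zeta$ and that $A_T$ is polynomially bounded.

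\paragraph{Regularity and total error.}
We show by induction that every round $j$ is regular and that $P_j,S_j,E_j\le N$. Suppose this holds through round $t<T$. We first derive bounds from these three inequalities alone, so that the exponents do not grow with $t$.

The definition of $P_j$ gives $A_j\phi(y_g^j)\le N+2A_j$ for $0\le j\le t$, and the same bound on $a_j\Psi(z^j)$ for $1\le j\le t$. Since $y_g^j\ge\underline y_g^j$, we get $|y_g^j|=O(\mu\log N)$, and $W_g^{j+1}$ is polynomially bounded. From $\Gamma H(\xi_g^j)\le S_j\le N$ we get $\xi_g^j\le O(\log N)\le1/\eta$. Hence $\rho_g^j$, $K_g^t$ and $z^t$ are polynomially bounded. So is $c_g^t$, by $E_t\le N$, $K_g^t\ge1/N$ and \eqref{eq:power}.

For $t\ge1$, the argument of $\Theta$ in $J_{t+1}(z^t)$ is at most $\xi_g^t+1$, and for $t=0$ it is negative. Thus $J_{t+1}(z^t)\le N^{O(1)}$. At every $z$, the arguments of $\Theta$ in $J_{t+1}$ are at least $-2/\delta$, so each term of $J_{t+1}$ is at least $-N^{O(1)}$. On the sublevel set of $z^t$, each term is therefore at most $N^{O(1)}$. Since $W_g^{t+1}\ge\Gamma$, the arguments of $\Theta$ there are at most $O(\log N)$, and $\chi_g\le O((\mu+\delta)\log N)\le1$. So round $t+1$ is regular.

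By Lemma~\ref{lem:cycle}, $z^{t+1}$ lies in this sublevel set, and hence $K_g^{t+1}$ is polynomially bounded. Now \eqref{eq:err} and \eqref{eq:tele} give
\[
\sum_{j\le t+1}\Bigl(E_j+\frac{N\Gamma}\eta\Bigr)\lesssim\frac{T\tau}\eta+\frac\tau\delta\log N\lesssim\log^3N .
\]
Lemma~\ref{lem:pot} then yields
\begin{equation}\label{eq:total}
P_{t+1}+\sum_{j\le t+1}(S_j+E_j)\lesssim\log^3N,
\end{equation}
which completes the induction for large $N$.

\paragraph{Running time.}
All block terms of $J_1$ are minimized at zero, so $J_1(z^0)-\min_{\cZ}J_1\le a_1\Psi(0)\le1$. By Lemma~\ref{lem:warm} and \eqref{eq:total},
\[
\sum_{t=1}^T\bigl(J_t(z^{t-1})-J_t(z^t)\bigr)\lesssim\log^3N .
\]
Lemma~\ref{lem:cycle} bounds the total work by $N^{o(1)}(NT+\Gamma^{-1}\log^3N)=N^{1+o(1)}\epsilon^{-1/2}$.

\paragraph{Accuracy.}
Let $v^*=b-z_V^*$. Lemma~\ref{lem:pot} gives $G(\bar z^T)-G(z^*)\le N/A_T\le\zeta$. Since $\Psi$ is $1$-strongly convex in $z_V$, we have $\norm{\hat v-v^*}_2\le\sqrt{2\zeta}$.

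Define $w_g'=w_g\max\{1,\norm{z_g^*}_s\}$. Since $x-1\le(x^s-1)/s$ for $x\ge0$, \eqref{eq:chistar} implies $w_g\le w_g'\le(1+\epsilon)w_g$. By H\"older's inequality,
\[
f_{w'}(v)\ge\mathcal L(v):=\frac12\norm{v-b}_2^2+\sum_gw_g\ip{z_g^*}{\bD_gv}=\mathcal L(v^*)+\frac12\norm{v-v^*}_2^2 .
\]
Stationarity in \eqref{eq:G} reads $w_g\bD_gv^*=\phi'(\chi_g(z^*))h'(z_g^*)$. Block $g$ therefore contributes
\[
\phi'(\chi_g(z^*))\,\norm{z_g^*}_s^{s-1}\,(1-\norm{z_g^*}_s)_+\le\phi'(0)=\zeta/\mu
\]
to $f_{w'}(v^*)-\mathcal L(v^*)$. Taking $v=v(w')$ gives $\norm{v(w')-v^*}_2^2\le2N\zeta/\mu$.

For the discarded blocks, put $w_g'=w_g$. Their sum is convex and $2N\zeta$-Lipschitz, so restoring it moves the minimizer by at most $2N\zeta$. Undoing the scaling multiplies all errors by at most $N^{C+1}$. Thus $\norm{\hat v-v(w')}_2$ is below any prescribed inverse polynomial once $C'$ is large enough, which proves \eqref{eq:back}. Finally,
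\[
f_w(v(w'))\le\min f_{w'}\le(1+\epsilon)\min f_w .
\]
By \eqref{eq:assume}, $f_w$ has a Lipschitz constant $N^{O(C)}$ near $v(w')$. This gives the bound on $f_w(\hat v)$. \qed

\section{Computation of $\lambda_{\max}$}\label{app:max}
If all data points coincide, then $\lambda_{\max}=0$. Otherwise, center and scale them so that $\norm\bX_F=1$. The right side of \eqref{eq:flow} defines a norm $\norm\bX_{\mathcal E}$ on centered matrices. It is within a factor $N^{C_1}$ of the Frobenius norm, for a constant $C_1$. The upper bound follows by routing on a spanning tree, and the lower bound by summing the capacities at a vertex.

For $\lambda\in[N^{-C_1}/2,N^{C_1}]$, apply Theorem~\ref{thm:main} with error $N^{-C_2}$ in \eqref{eq:back}, where $C_2$ is large. Let $\hat\bU$ be the output and $\bU'$ the exact solution for the perturbed weights. Accept $\lambda$ if $\norm{\hat\bU}_F\le N^{-C_2}$.

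If $\lambda\ge\lambda_{\max}$, then $\bU'=0$, because the weights have only increased. So $\lambda$ is accepted. Conversely, the optimality condition shows that $\bU'$ is centered and that $\norm{\bX-\bU'}_{\mathcal E}\le(1+\epsilon)\lambda$. Acceptance therefore implies
\[
\lambda_{\max}\le(1+\epsilon)\lambda+2N^{C_1-C_2}\le(1+2\epsilon)\lambda .
\]
With $O(\log N)$ calls, bisection finds a rejected value $\lambda_-$ and an accepted value $\lambda_+\le(1+\epsilon)\lambda_-$. Then $\lambda_-<\lambda_{\max}\le(1+2\epsilon)(1+\epsilon)\lambda_-$. Replacing $\epsilon$ by $\epsilon/5$ proves Corollary~\ref{cor:max}. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Encoding linear relations by forces in a planar truss is an idea of Kyng and Zhang \cite{kz}, and linear programs were reduced to two-commodity flow in \cite{dkz}. The construction below is designed to lose only a square in the accuracy.

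We use \eqref{eq:flow} and call $\mathbf x_i$ the supply of vertex $i$. One vertex, the root, receives the supply that makes the total zero. Conservation at the root then follows from conservation elsewhere. Let $\Omega$ be a large parameter.

\paragraph{Wires.}
Call $d\in\mathbb R^2$ a \emph{direction} if both coordinates have absolute value in $[1/2,3/2]$. Choose $d^\perp$ orthogonal to $d$ with $\norm{d^\perp}_q=1$, and let $o_d$ satisfy $\norm{o_d}_s=\ip{d^\perp}{o_d}=1$. The coordinates of $o_d$ are bounded away from zero. The $\ell_s$ norm therefore has bounded second derivatives near $o_d$, and its gradient at $o_d$ is $d^\perp$. For a constant $C_3>0$,
\begin{equation}\label{eq:wire}
\norm{\Omega o_d+td}_s\le\Omega+C_3/\Omega\qquad(|t|\le1).
\end{equation}
Set $\lambda_0=\Omega+C_3/\Omega$, and define $\epsilon$ by $(1+\epsilon)\lambda_0=\Omega+2C_3/\Omega$.

A \emph{wire} of direction $d$ from $i$ to $j$ is a new vertex with supply $2\Omega o_d$, joined to $i$ and $j$. We subtract $\Omega o_d$ from the supplies of both $i$ and $j$. Any flow sends $\Omega o_d+v$ from the new vertex to $j$ and $\Omega o_d-v$ to $i$, for some $v\in\mathbb R^2$. Its net effect is to carry $v$ from $i$ to $j$.

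By \eqref{eq:wire}, the wire can carry $td$ with congestion at most $\lambda_0$ whenever $|t|\le1$. Conversely, if the congestion is at most $(1+\epsilon)\lambda_0$, pairing both edge flows with $d^\perp$ gives $|\ip{d^\perp}v|\le2C_3/\Omega$. Hence $v=td+O(1/\Omega)$, where $t=\ip vd/\norm d_2^2$. We call $t$ the \emph{signal} of the wire.

\paragraph{Gates.}
Consider a vertex with no further supply, an incoming wire of direction $d$, and outgoing wires of directions $d',d''$. Suppose that $|\det(d',d'')|=1$ and $d=a'd'+a''d''$. Conservation turns an incoming signal $t$ into outgoing signals $a't$ and $a''t$, with errors $O(1/\Omega)$ independent of $t$. An unwanted output is wired to the root.

Take $d_0=(1,1)$, $d_1=(1/2,-1/2)$ and $d_2=(1/2,3/2)$. We obtain the following gates, each of constant size.
\begin{itemize}
\item The identities $d_1=d_0-d_2$ and $d_2=d_0-d_1$ convert a signal to direction $d_0$. We apply them after each of the next two gates.
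\item The identity $d_0=d_1+d_2$ duplicates a signal.
\item The identity $d_0=ad_1+(d_0-ad_1)$ multiplies a signal by any $a\in[-1,1]$.
\item Two incoming wires and one outgoing wire, all of direction $d_0$, add two signals.
\end{itemize}
To test $t\le\beta$, where $|\beta|\le1$, end a wire of direction $d_0$ at a vertex with additional supply $(\Omega/\norm{d_0}_s-\beta)d_0$. Join this vertex to the root by an ordinary edge. If the wire carries exactly $td_0$ with $-1\le t\le\beta$, the flow on that edge has norm at most $\Omega$. If the congestion is at most $(1+\epsilon)\lambda_0$, then $t\le\beta+O(1/\Omega)$.

\paragraph{The network.}
For each variable $x_j$, start a wire of direction $d_0$ at the root, and copy its signal through a balanced binary tree. Write each row of $\mathbf Ax$ as its $\ell_1$ norm times a convex combination of the numbers $\pm x_j$. Evaluate this combination by a balanced binary tree of two-term convex combinations, and test the row against its entry of $\mathbf b$. Also test $x_j\le1$ and $-x_j\le1$. The graph is connected and has $O(L)$ edges.

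In case (a), give each wire its exact signal. All signals lie in $[-1,1]$, so $\lambda_{\max}\le\lambda_0$.

Conversely, suppose that $\lambda_{\max}\le(1+\epsilon)\lambda_0$, and let $x$ consist of the source signals of an optimal flow. Copying, multiplying by a number in $[-1,1]$ and taking a convex combination each increase the largest error by $O(1/\Omega)$. The depth is $O(\log L)$, so $x$ satisfies all tests up to $O(\log L/\Omega)$. The same holds after clipping $x$ to the box. For $\Omega=C_4\alpha^{-1}\log L$ with $C_4$ large, this excludes case (b). Also $\epsilon\asymp\Omega^{-2}\asymp\alpha^2/\log^2L$.

An approximation of $\lambda_{\max}$ within a factor $1+\epsilon/3$ therefore decides the problem. By Appendix~\ref{app:max}, $O(\log N)$ calls to any algorithm with guarantee \eqref{eq:back} provide one. \qed

\end{document}
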